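# The Best Attainable Berry–Esseen Bound for U-Statistics with Unknown Variance

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a non-degenerate U-statistic whose projection has $p>2$ bounded standardized moments and whose remainder has $q>4/3$. We study all confidence procedures, possibly randomized, that are asymptotically equivalent to jackknife Studentization. For a least favourable kernel, their smallest worst-case coverage error is, up to logarithms, $n^{-\rho}$ in the one-sided case and $n^{-2\rho}$ in the two-sided case, where $\rho=\min\{p/2-1,\ 3q/2-2,\ q-q/p-1/2\}$. One randomized construction attains these rates for every kernel and every $(p,q)$, without a Cramér condition. When the first term is the strict minimum, the logarithms disappear and we find the best asymptotic constants.

Keywords: Studentized U-statistics, Berry–Esseen bound, minimax coverage error.

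## 1. Introduction and results.

Let $X,X_1,X_2,\dots$ be independent with common law $F$ on a measurable space, and let $h$ be a real symmetric kernel of degree $m\ge2$. The U-statistic

$$U_n=\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}h(X_{i_1},\dots,X_{i_m})$$

estimates $\theta=Eh$. Put

$$g(x)=Eh(x,X_2,\dots,X_m)-\theta,\qquad \sigma^2=Eg^2,\qquad r=h-\theta-\sum_{i=1}^m g(x_i).$$

If $U_{n,i}$ is the average of the terms of $U_n$ that involve $X_i$, the jackknife-Studentized statistic is

$$T_n=\frac{\sqrt n\,(U_n-\theta)}{S_n},\qquad S_n^2=\frac{m^2(n-1)}{(n-m)^2}\sum_{i=1}^n(U_{n,i}-U_n)^2 .$$

We write $\Phi$ and $\phi$ for the distribution function and density of a standard normal variable $G$.

Asymptotic normality of $T_n$ is due to Arvesen (1969). For $m=2$, the rate $n^{-1/2}$ was obtained by Callaert and Veraverbeke (1981) from $4.5$ moments of $h$ and by Zhao (1983) from four. Lin (1997) gave the rate $n^{-\delta/2}$ under $2+\delta$ moments, $0<\delta\le1$. Explicit third-moment bounds are in Wang, Jing and Zhao (2000) and, for any degree, in Leung, Shao and Zhang (2023). Jing, Liu, Wang and Zhou (2026) settled a conjecture of Bentkus, Jing and Zhou (2009): for $m=2$, three moments of $g$ and $5/3$ moments of $r$ give the rate $n^{-1/2}$, and these exponents are optimal for $T_n$.

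The purpose of such bounds is to control the error of confidence statements about $\theta$, and for that purpose $T_n$ may be corrected. Edgeworth and bootstrap corrections do better under additional moment and smoothness conditions (Hall 1988, Helmers 1991). For the mean, Hall and Jing (1995) posed the minimax coverage problem. They showed that the best order is attained by the normal approximation under three moments, and by an Edgeworth correction for smooth laws with four, and they indicated extensions to higher orders. Romano and Wolf (2000) gave efficient conservative intervals for a bounded mean.

How accurate can any correction of a Studentized U-statistic be, given only moments of $g$ and $r$? We answer this question here. We know of no earlier determination of the rate for nonlinear kernels, or of the constants.

Fix $p>2$ and $q>4/3$. Let $\mathcal P(K)$ be the set of laws $F$ with

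$$0<\sigma<\infty,\qquad E|g|^p\le K\sigma^p,\qquad E|r|^q\le K\sigma^q .$$

Define

$$\rho_1=\frac p2-1,\qquad\rho_2=\frac{3q}2-2,\qquad\rho_3=q-\frac qp-\frac12,\qquad\rho=\min(\rho_1,\rho_2,\rho_3).$$

Fix $0<\alpha\le1/2$ and put $z_1=\Phi^{-1}(1-\alpha)$, $z_2=\Phi^{-1}(1-\alpha/2)$, $J_1=[-z_1,\infty)$ and $J_2=[-z_2,z_2]$.

For $k=1,2$, call a sequence of possibly randomized confidence sets $I_n$ an *efficient $k$-sided procedure* if, for each fixed $F$ with $h$ a.s. bounded and $\sigma>0$, the symmetric difference of $\{\theta\in I_n\}$ and $\{T_n\in J_k\}$ has probability tending to zero. Its worst-case error is

$$e_n(K)=\sup_{F\in\mathcal P(K)}|P(\theta\in I_n)-(1-\alpha)|.$$

The case $k=1$ concerns upper confidence bounds. Lower bounds correspond to the kernel $-h$.

**Theorem 1.** *For every kernel there are a randomized statistic $T_n^*(t)$, decreasing in $t$, and a randomized interval $I_n^*$, neither depending on $p,q,K$, such that the following hold for all $p>2$, $q>4/3$ and $K\ge1$, uniformly over $\mathcal P(K)$.*

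*(a) $T_n^*(\theta)-T_n\to0$ in probability, and the endpoints of $I_n^*$ are $U_n\pm z_2S_n/\sqrt n+o_P(\sigma/\sqrt n)$. In particular $\{t:T_n^*(t)\ge-z_1\}$ and $I_n^*$ are efficient procedures.*

*(b) For a constant $C=C(p,q)$,*

$$\sup_x|P(T_n^*(\theta)\le x)-\Phi(x)|=O\big(n^{-\rho}\log^Cn\big),\qquad P(\theta\in I_n^*)=1-\alpha+O\big(n^{-2\rho}\log^Cn\big).$$

**Theorem 2.** *For each $m\ge2$ there is a kernel of degree $m$ for which, for all $p>2$, $q>4/3$ and $K>1$, every efficient $k$-sided procedure satisfies*

$$\liminf_{n\to\infty}n^{k\rho}e_n(K)>0 .$$

When $\rho_1$ is the strict minimum, the result can be made exact. Put

$$C_1=\max_{a>0}\frac{a\phi(z_1)-\alpha}{a^p},\qquad C_2=\max_{a>0}\frac{a^2z_2\phi(z_2)-a\phi(z_1)-\alpha/2}{a^{2p}} .$$

The lower bound uses the following condition. It holds for the mean, the variance and Gini's mean difference.

(U) There are a finitely supported law $F_0$ with $\sigma>0$ and points $y_u$, for all large $u$, such that $g(y_u)=u$ under $F_0$ and $h=O(u)$ on $(\operatorname{supp}F_0\cup\{y_u\})^m$.

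**Theorem 3.** *(a) If $q>\max\{(p+2)/3,\ p/2\}$, then $\rho=\rho_1$, Theorem 1(b) holds without logarithms, and the two procedures of Theorem 1 satisfy*

$$\limsup_{n\to\infty}n^{k\rho_1}e_n(K)\le C_kK^k .$$

*(b) Assume (U), and assume that $q<p$ or that $h$ is a sum of functions of one variable. Let $K_0$ be such that $F_0\in\mathcal P(K_0)$. Then every efficient $k$-sided procedure has $\liminf_nn^{k\rho_1}e_n(K)>0$ for $K>K_0$, and*

$$\liminf_{K\to\infty}K^{-k}\limsup_{n\to\infty}n^{k\rho_1}e_n(K)\ge C_k .$$

Thus Lin's hypotheses, $E|h|^{2+\delta}<\infty$ and $\sigma>0$, permit the Berry–Esseen rate $n^{-\delta/2}$ for every $\delta>0$, and the two-sided rate $n^{-\delta}$. For $p=3$ and $\alpha=0.05$ the constants are $C_1\approx0.065$ and $C_2\approx0.0074$.

Since $\rho<1/2$ whenever $p<3$ or $q<5/3$, no efficient procedure keeps the uniform one-sided rate $n^{-1/2}$, for all kernels, with smaller exponents than those of Jing, Liu, Wang and Zhou. For the standardized statistic itself, the threshold $5/3$ is due to Bentkus, Götze and Zitikis (1994).

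The three exponents have different causes. A rare large value of $g$ gives $\rho_1$, and a rare pair with a large value of $r$ gives $\rho_2$. A rare observation whose own value of $g$ is too noisy to estimate gives $\rho_3$. This last regime occurs when $p>4$ and $3p/(p+2)<q<p/2$.

There are some limitations. Our construction proves attainability. It uses randomization and the order of the sample, and its tuning is not meant for practical sample sizes. Outside the range of Theorem 3(a) a logarithmic gap remains.

Several devices in the proof are borrowed. Contamination by a rare atom goes back to Bahadur and Savage (1956), and medians of block estimates to Nemirovsky and Yudin (1983). A product with a Poisson number of factors is a standard unbiased estimator of an exponential (see Beskos et al. 2006). Lou, Bresler and Pananjady (2024) sample from nearly positive signed kernels to pass between parametric models. The lower bound for $\rho_2$ uses the familiar birthday argument.

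## 2. Proofs

Below, $C$ and $c$ are positive constants that may depend on $m,p,q,K,\alpha$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over $\mathcal P(K)$. We write $U_L(f)$ for the U-statistic with kernel $f$ on $L$ observations. A kernel is *canonical* if its integral in each variable vanishes.

We start with two known inequalities.

**Lemma 1.** *Let $f$ be a symmetric canonical kernel of degree $j$.*

*(i) (Koroljuk and Borovskich 1994, Chapter 2.) For $t>1$,*

$$E|U_L(f)|^t\le C_{j,t}\,L^{-j\min(t-1,\,t/2)}E|f|^t .$$

*(ii) (Giné, Latała and Zinn 2000; Houdré and Reynaud-Bouret 2003.) Let $j=2$, and suppose that $\sup|f|$, $L\sup_xEf(x,X)^2$ and $L^2Ef^2$ are at most $1$. Then, with absolute constants,*

$$P\Big(\Big|\sum_{i<i'\le L}f(X_i,X_{i'})\Big|>t\Big)\le Ce^{-c\sqrt t},\qquad t>0 .$$

The next lemma turns a Poisson sum of small terms into an almost exactly normal variable with the same mean. For a finite list of real numbers $\xi_i$, put

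$$Q(y)=\prod_i\Big(1-\xi_i\frac d{dy}\Big)\phi(y)=\phi(y)\sum_{j\ge0}s_j\,\mathrm{He}_j(y).\tag{2.1}$$

Here $s_j$ is the $j$-th elementary symmetric function of the $\xi_i$ and $\mathrm{He}_j$ is the Hermite polynomial. Note that $\int Q=1$.

**Lemma 2.** *Let $\ell$ be large, and let the $\xi_i$ be the points of a Poisson process on $[-\ell^{-7},\ell^{-7}]$ with finite intensity $\nu$. Suppose that $\mu=\int a\,d\nu(a)$ and $b=\int a^2d\nu(a)$ satisfy*

$$|\mu|\le\ell^3,\qquad|1-b-2\ell^{-2}|\le\ell^{-2}/2 .$$

*Given the points, let $Z$ have density $|Q|/\|Q\|_1$. Then the law of $Z$ is within $Ce^{-\ell^2/2}$ of $N(\mu,1)$ in total variation, and $Z-\sum\xi_i=O_P(1/\ell)$ uniformly in $\nu$.*

*Proof.* We have $E\prod(1+z\xi_i)(1+w\xi_i)=\exp\{(z+w)\mu+zwb\}$. Comparing coefficients gives

$$Es_j=\frac{\mu^j}{j!},\qquad Es_j^2=\sum_{i=0}^j\frac{\mu^{2i}b^{j-i}}{(i!)^2(j-i)!}.$$

By the Cauchy–Schwarz inequality and orthogonality,

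$$E\|Q\|_1^2\le E\int\frac{Q^2}\phi=\sum_jj!\,Es_j^2=\frac{e^{\mu^2/(1-b)}}{1-b}\le\ell^2e^{\ell^8}.\tag{2.2}$$

So we may take expectations term by term in (2.1), which gives $EQ(y)=\phi(y-\mu)$.

Put $W=\sum\xi_i$, and let $\mathcal G$ be the event that $\eta^2:=1-\sum\xi_i^2$ lies in $[\ell^{-2},3\ell^{-2}]$. For $|t|\le\ell^{14}$ we have $\log E\exp\{t(\sum\xi_i^2-b)\}\le t^2\ell^{-14}$. Taking $t=\pm\ell^{12}/4$ gives

$$P(\mathcal G^c)\le2e^{-\ell^{10}/16}.\tag{2.3}$$

We now work on $\mathcal G$. Let

$$\widehat Q(\zeta)=\int e^{\zeta y}Q(y)\,dy=e^{\zeta^2/2}\prod(1+\zeta\xi_i).$$

For $|\zeta|\le2\ell^2$ we have $\sum|\zeta\xi_i|^3\le8/\ell$, and hence

$$\widehat Q(\zeta)=e^{\zeta W+\eta^2\zeta^2/2}\{1+O(1/\ell)\}.\tag{2.4}$$

For real $u,t$ with $|u|\le\ell^2$,

$$\frac{|\widehat Q(u+it)|}{\widehat Q(u)}=e^{-t^2/2}\prod\Big(1+\frac{t^2\xi_i^2}{(1+u\xi_i)^2}\Big)^{1/2}\le e^{-\eta^2t^2/4},\tag{2.5}$$

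because $|u\xi_i|\le\ell^{-5}$. Insert these bounds in the inversion formula

$$Q(y)=\frac1{2\pi}\int e^{-(u+it)y}\widehat Q(u+it)\,dt .$$

This gives

$$|Q(y)|\le C\eta^{-1}e^{-u(y-W)+\eta^2u^2/2},\qquad|u|\le\ell^2.\tag{2.6}$$

If $|y-W|\le\ell\eta$, choose $u=(y-W)/\eta^2$, and use (2.4) for $|t|\le\ell^2$ and (2.5) for the other $t$. Since $\eta\ell^2\ge\ell$, we get

$$Q(y)=\eta^{-1}\phi\big((y-W)/\eta\big)\{1+O(1/\ell)\}>0 .$$

By (2.6) with $u=\pm\ell/\eta$, the integral of $|Q|$ over $|y-W|>\ell\eta$ is at most $Ce^{-\ell^2/2}$. Thus $\|Q\|_1-1\le Ce^{-\ell^2/2}$ on $\mathcal G$.

The $L^1$ distance between $|Q|/\|Q\|_1$ and $Q$ is always at most $2(\|Q\|_1-1)$. Take expectations, using (2.2) and (2.3) on $\mathcal G^c$. This proves the first assertion. The second follows from (2.3) and (2.6) with $u=\pm1/\eta$. ∎

**Lemma 3.** *For $0<\alpha\le1/2$, $\ \phi(z_1)^2\le2\alpha z_2\phi(z_2)$.*

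*Proof.* For $t\ge0$ let $\lambda(t)=\phi(t)/\Phi(-t)$, $d(t)=\lambda(t)-t$ and $w(t)=t\,d(t)$. We must show that $\lambda(z_1)^2\le z_2\lambda(z_2)$.

We have $\lambda'=\lambda^2-t\lambda=d^2+w$ and $1-\lambda'=\operatorname{Var}(G\mid G>t)>0$. So $d$ decreases and $w<1-d^2$. Also $w$ increases, since it is the mean of the density proportional to $e^{-u-u^2/(2t^2)}$ on $u>0$. As $(t\lambda)'=\lambda(1+w)$ and $\int_{z_1}^{z_2}\lambda=\log2$,

$$z_2\lambda(z_2)-z_1\lambda(z_1)\ge(1+w(z_1))\log2 .$$

It therefore suffices that $d^2+(1-\log2)w\le\log2$ for $t\ge0$. For $t\le0.2$ use $d^2\le2/\pi$ and $w\le0.16$. For $t\ge0.2$ use $d\le d(0.2)<0.73$ and $w<1-d^2$. In both cases the left side is below $0.69$. ∎

**The construction.** Put

$$\ell=\lceil\log n\rceil^3,\qquad N=\ell^{16},\qquad N'=\ell^{14},\qquad L=\lfloor n/(N+4N')\rfloor .$$

Split the sample into disjoint blocks of length $L$: $N'$ pilot blocks, $N'$ pairs of screening blocks, and $N+N'$ main blocks.

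*Step 1 (scale).* Let $\hat c$ and $\hat c+\hat v$ be the empirical quantiles, of orders $1/2$ and $\Phi(1)$, of the U-statistics of the pilot blocks. Put $s=(1+\ell^{-2})\hat v/\sqrt N$.

*Step 2 (screening).* For a point $x$ and a pair of screening blocks, let $D(x)$ be the difference of their U-statistics with kernel $h(x,\cdot)$. Let $H$ be the set of $x$ such that $|D(x)|>L\hat v$ for at least half of the pairs. Discard each main block that contains a point of $H$.

*Step 3 (estimator).* Draw an independent Poisson variable $M$ with mean $N$. Let $V_1,\dots,V_M$ be the U-statistics of the first $M$ remaining main blocks, and put $\xi_i=(V_i-\hat c)/(Ns)$. Call $\xi_i$ an *outlier* if $|\xi_i|>\ell^{-7}$. Form $Q$ from the other $\xi_i$, draw $Z$ from $|Q|/\|Q\|_1$, and set $\hat\theta=\hat c+sZ$.

If $L<m$, or $\hat v=0$, or fewer than $M$ blocks remain, set instead $\hat\theta=0$ and $s=1$, with no outliers.

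*Step 4 (pivot).* Let $B$ be the sum of the outliers. The function $x\mapsto\Phi(x)-B\phi(x)$ crosses each level in $(0,1)$ exactly once, and does so upwards. Define $T_n^*(t)$ by

$$\Phi(T_n^*)-B\phi(T_n^*)=\Phi\big((\hat\theta-t)/s\big).$$

*Step 5 (interval).* Put $A_0=2z_2\phi(z_2)$ and $a_0=\phi(z_1)/A_0$. Let $\bar a$ be the point of $[-a_0,a_0]$ nearest to $a$, and $[u]$ the point of $[0,1]$ nearest to $u$. Define

$$\Gamma(a,b)=A_0(ab-a\bar b-\bar ab)=A_0\{(a-\bar a)(b-\bar b)-\bar a\bar b\}.$$

Set $I_n^*=\{t:(\hat\theta-t)/s\in J\}$, where $J$ is chosen as follows.

- With exactly one outlier $a$, take $J=[l,u]$ with $\Phi(u)-\Phi(l)=1-\alpha$ and $\phi(u)-\phi(l)=A_0\bar a$.
- With exactly two outliers $a,b$, take the symmetric interval of normal probability $[1-\alpha+\Gamma(a,b)]$.
- Otherwise take $J=J_2$.

Infinite endpoints are allowed. The first choice exists and is unique, because $\phi(u)-\phi(l)$ decreases from $\phi(z_1)$ to $-\phi(z_1)$ as $\Phi(l)$ runs through $[0,\alpha]$.

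**Analysis of Steps 1–3.** Apart from its default value, the construction is equivariant under increasing affine changes of $h$. We therefore take $\theta=0$ and $\sigma=1$.

Write the Hoeffding decomposition as $r=\sum_{j=2}^m\sum_{|I|=j}r_j(x_I)$. Each $r_j$ is canonical and $E|r_j|^q\le C$. For a block with U-statistic $V$, put $v=m/\sqrt L$ and

$$Y=V/v=L^{-1/2}\sum_{i\le L}g(X_i)+R,\qquad R=\sqrt L\,U_L(r)/m .$$

Lemma 1(i), the classical Berry–Esseen theorem and Markov's inequality give

$$E|R|^q\le CL^{-\min(\rho_2,\,q/2)},\qquad\sup_y|P(Y\le y)-\Phi(y)|\le Cn^{-c}.\tag{2.7}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability $2e^{-2\ell^2}$,

$$|\hat c|/v+|\hat v/v-1|\le C\ell^{-6}.\tag{2.8}$$

We condition on pilot blocks for which (2.8) holds.

Put $\kappa=\min(q,\ 3q/2-1)>1$ and $\rho'=\min\{\rho_2,\ \kappa(1-1/p)-1/2\}$. The second term in $\rho'$ equals $\rho_3$ if $q\ge2$, and $(1-1/p)\rho_2+\rho_1/p$ if $q<2$. Consequently

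$$\rho'\ge\rho,\qquad\text{and}\qquad\rho'>\rho_1\ \text{ under the hypothesis of Theorem 3(a).}\tag{2.9}$$

Given $H$, let $\mathcal C$ be the event that a fresh block avoids $H$. Let $\theta'=E(V\mid\mathcal C)$, which is the value of the parameter at $F(\cdot\mid H^c)$.

**Lemma 4.** *Outside an event of negligible probability, the set $H$ satisfies*

*(i) $F(H)\le CL^{-\kappa}$;*

*(ii) $|\theta'|\le CL^{-1/2-\rho'}$;*

*(iii) $E\big(|R|;\ |R|>\varepsilon\ell,\ \mathcal C\big)\le CL^{-\rho'}$ for each $\varepsilon>0$ and $n\ge n_0(\varepsilon)$.*

*Proof.* Let $H^+$ and $H^-$ be the sets of $x$ for which $P(|D(x)|>L\hat v)$ exceeds $1/4$ and $3/4$ respectively. By Hoeffding's inequality and Fubini's theorem, $F(H\setminus H^+)+F(H^-\setminus H)$ has mean at most $e^{-N'/8}$. We may therefore assume that

$$F(H\setminus H^+)+F(H^-\setminus H)\le e^{-N'/16}.\tag{2.10}$$

The term $g(x)$ cancels in $D(x)$. Hence $D(x)/\sqrt L=D_0+\widetilde D(x)$, where $D_0$ does not depend on $x$, $E|D_0|\le CL^{-1/2}$, and

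$$\widetilde D(x)=L^{-1/2}\sum_{j=2}^m\binom{m-1}{j-1}\big\{U_L(r_j(x,\cdot))-U_L'(r_j(x,\cdot))\big\}.$$

The prime refers to the second block of the pair. By (2.8), $\sqrt L\le L\hat v\le2m\sqrt L$.

(i) For $x\in H^+$ we have $P(|\widetilde D(x)|>1/2)\ge1/8$. Lemma 1(i) gives $E|\widetilde D(X)|^q\le CL^{-\kappa}$. So $F(H^+)\le CL^{-\kappa}$, and (2.10) gives (i).

(ii) Expand the product in $(1-F(H))^m\theta'=E\,h\prod_{i\le m}(1-1_H(X_i))$. Since $E(r\mid X_1)=0$, Hölder's inequality gives

$$|\theta'|\le C\{F(H)^{1-1/p}+F(H)^{2-2/q}\}.$$

The number $\kappa(2-2/q)-1/2-\rho_2$ equals $(q-1)/2$ for $q\ge2$ and $(3q-4)(q-1)/(2q)$ for $q<2$. It is positive in both cases, so (ii) follows from (i).

(iii) For $q<2$ this follows from (2.7). Let $q\ge2$, and let $f$ be the canonical projection of $r_21(|r_2|\le L^{3/2})$. Then

$$|f|\le4L^{3/2},\qquad Ef^2\le C,\qquad E|r_2-f|\le CL^{-3(q-1)/2}.$$

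Write $R=R_1+R_2$ and $\widetilde D=D_1+D_2$, where the first terms are the contributions of $f$:

$$R_1=\tfrac12(m-1)\sqrt L\,U_L(f),\qquad D_1(x)=(m-1)L^{-3/2}\sum_{i\le L}\{f(x,X_i)-f(x,X_i')\}.$$

Put $\Psi(t)=\min(|t|,|t|^q)$. Use first moments for $r_2-f$, and Lemma 1(i) for the $r_j$ with $j\ge3$. This gives

$$E\Psi(R_2)\le C(L^{-\rho_2}+L^{-q})\le CL^{-\rho'},\qquad E\Psi(D_2(X))\le CL^{-1-\rho_2}.\tag{2.11}$$

By the first bound, it suffices to prove (iii) with $R_1$ in place of $R$.

Let $w(x)=L^{-1}\{Ef(x,X)^2\}^{1/2}\le4\sqrt L$. Let $H^*=\{w>w_0\}$, where $w_0$ is a large constant. By Markov's inequality, $F(H^*)\le CL^{-2}$.

The variable $D_1(x)$ is a sum of independent centred terms bounded by $4(m-1)$, and its variance is $2(m-1)^2w(x)^2$. So the Berry–Esseen theorem gives $P(|D_1(x)|\le w(x)/4)\le1/6$ on $H^*$. For $x\notin H^-$ we have $P(|D(x)|\le2m\sqrt L)\ge1/4$. Also $P(|D_0|>1)\le1/24$. Hence, for $x\in H^*\setminus H^-$, with probability at least $1/24$,

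$$|D_2(x)|\ge w(x)/4-2m-1\ge w(x)/8\ge1 .$$

Thus $w(x)\le192\,E\Psi(D_2(x))$ on $H^*\setminus H^-$. By (2.10) and (2.11),

$$\int_{H^*\setminus H}w\,dF\le CL^{-1-\rho_2}.$$

Orthogonality gives $E(R_1^2\mid X_1=x)\le C(w(x)^2+1)$. Therefore

$$E\big(|R_1|;\ \text{the block meets }H^*\setminus H\big)\le CL\int_{H^*\setminus H}w\,dF\le CL^{-\rho_2}.$$

On the rest of $\mathcal C$ the block avoids $H^*$, so $f$ may be replaced by $f_0(x,y)=f(x,y)1(x,y\notin H^*)$. Since $f$ is canonical,

$$|Ef_0(x,X)|\le4L^{3/2}F(H^*)\le CL^{-1/2}.$$

Replacing $f_0$ by its canonical projection $\tilde f_0$ therefore changes $R_1$ by at most $C$. A constant multiple of $L^{-3/2}\tilde f_0$ satisfies the hypotheses of Lemma 1(ii). So the remaining part of the expectation is at most $CL^2e^{-c\sqrt{\varepsilon\ell}}$, which is negligible. ∎

We now also condition on a set $H$ as in Lemma 4. Then $P(\mathcal C)\ge1-CL^{1-\kappa}$. The probability that $M>N+N'/2$, or that more than $N'/2$ main blocks are discarded, is negligible. We may therefore argue as if there were infinitely many main blocks.

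The $\xi_i$ then form a Poisson process. Its intensity is $N$ times the law, given $\mathcal C$, of

$$\xi=\lambda(Y-y_0)/\sqrt N,\qquad y_0=\hat c/v=O(\ell^{-6}),\qquad\lambda=\frac v{s\sqrt N}=1-\ell^{-2}+O(\ell^{-4}).$$

In particular, the outliers are independent of the other points. Let $\Pi$ be the intensity of the outliers. With $\omega(a)=\min(|a|^p,\ell|a|)$, put

$$\chi=\int a\,d\Pi,\qquad\Lambda=\int(1+|a|)\,d\Pi,\qquad\Omega=\int\omega\,d\Pi,\qquad\beta=\theta'/s .$$

**Lemma 5.** *With an exponent $C$ depending only on $p$ and $q$, we have $|\beta|\le\ell^Cn^{-\rho'}$ and $\Lambda+\Omega\le\ell^Cn^{-\rho}$. If $\rho'>\rho_1$, then $\Omega\le(K+o(1))n^{-\rho_1}$. Up to a negligible error in total variation, $\hat\theta/s$ has the law of $G+\beta-\chi$ and is independent of the outliers.*

*Proof.* The bound on $\beta$ is Lemma 4(ii).

Write $Y=Y'+Y''+R$, where $Y'$ and $Y''$ collect the terms $g(X_i)/\sqrt L$ of modulus at most $1$ and greater than $1$ respectively. The sum $Y'$ has bounded terms, mean and variance, so $Ee^{|Y'|}\le C$. If $Y''$ has $j$ terms, then $|Y''|^p$ is at most $j^{p-1}$ times the sum of their $p$-th absolute powers. Given one such term, the number of others is binomial with mean at most $KL^{-\rho_1}=o(1)$. Hence

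$$E|Y''|^p\le(K+o(1))L^{-\rho_1}.$$

Fix $\varepsilon\in(0,1/4)$. For an outlier, $y:=|Y-y_0|>\ell$ and $\omega(\xi)\le\min(N^{-p/2}y^p,\,y)$. At least one of the inequalities $|Y''|\ge(1-2\varepsilon)y$, $|Y'|+1\ge\varepsilon y$ and $|R|\ge\varepsilon y$ holds. So

$$\omega(\xi)\le\frac{|Y''|^p}{(1-2\varepsilon)^pN^{p/2}}+\frac{|Y'|+1}\varepsilon1(|Y'|+1>\varepsilon\ell)+\frac{|R|}\varepsilon1(|R|>\varepsilon\ell).$$

The middle term has negligible mean. By Lemma 4(iii) and $NL\sim n$,

$$\Omega\le(1-2\varepsilon)^{-p}(K+o(1))n^{-\rho_1}+C\varepsilon^{-1}NL^{-\rho'}.$$

Since $\varepsilon$ is arbitrary and $\Lambda\le2\ell^{7p}\Omega$, the stated bounds follow from (2.9).

The intensity of the non-outliers has first moment $\mu=\beta-\chi-\hat c/s=O(\ell^2)$. The normal approximation in (2.7) persists given $\mathcal C$. Integrating it by parts, we find the second moment

$$b=\lambda^2E\big((Y-y_0)^21(\lambda|Y-y_0|\le\ell)\mid\mathcal C\big)=1-2\ell^{-2}+O(\ell^{-4}).$$

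Lemma 2 now applies, and $\hat\theta/s=Z+\hat c/s$. ∎

**Proof of Theorem 1(a).** Let $W_n=n^{-1/2}\sum_{i\le n}g(X_i)$. By (2.7) with $L=n$, we have $\sqrt n\,U_n/m=W_n+o_P(1)$.

Up to a term that does not depend on $i$, $U_{n,i}=\frac{n-m}{n-1}g(X_i)+\bar r_i$, where $\bar r_i$ is the corresponding average of $r$. Given $X_i$, this average is a centred U-statistic. With $t=\min(q,2)$, Lemma 1(i) gives $E|\bar r_i|^t\le Cn^{1-t}$, so

$$E\Big(n^{-1}\sum\bar r_i^2\Big)^{t/2}\le Cn^{2-3t/2}\to0 .$$

Hence $S_n\to m$ and $T_n-W_n\to0$ in probability.

With probability tending to one, no main block is discarded and there are no outliers. Then $T_n^*(0)=\hat\theta/s$ and $I_n^*=[\hat\theta-z_2s,\hat\theta+z_2s]$. By Lemma 2,

$$\frac{\hat\theta}s=\frac\lambda{\sqrt N}\sum_{i\le M}\frac{V_i}v-\frac{\hat c}s\Big(\frac MN-1\Big)+o_P(1).$$

The second term is $O_P(\ell^{-6})$. In the first, the remainders contribute $O_P(Nn^{-c})$. The linear parts involve $ML$ observations, where $M$ is independent of the sample and $ML/n\to1$ in probability. Thus $\hat\theta/s=W_n+o_P(1)$. Finally $\sqrt n\,s\to m$ by (2.8). All these estimates are uniform over $\mathcal P(K)$. ∎

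**Proof of Theorems 1(b) and 3(a).** We compute in the model of Lemma 5.

Replacing $\beta$ by $0$ changes the distribution function of $T_n^*(0)$ by at most $|\beta|$. It changes the coverage of $I_n^*$ by $O(\beta^2+|\beta|\Lambda)$, because $J$ is symmetric outside an event of probability at most $\Lambda$, and $|\chi|\le\Lambda$. So take $\beta=0$ for the moment.

*The pivot.* With no outlier, the conditional probability of $T_n^*(0)\le x$ is

$$\Phi(x+\chi)=\Phi(x)+\chi\phi(x)+O(\Lambda^2).$$

With one outlier $a$ it is $[\Phi(x)-a\phi(x)]+O(\Lambda)$. More outliers occur with probability $O(\Lambda^2)$. Hence, uniformly in $x$,

$$P(T_n^*(0)\le x)-\Phi(x)=\int\big\{[\Phi(x)-a\phi(x)]-(\Phi(x)-a\phi(x))\big\}\,d\Pi(a)+O(\Lambda^2).$$

The integrand has modulus at most $(|a|\phi(x)-\Phi(-|x|))_+\le c_1(x)|a|^p$, where

$$c_1(x)=\frac{(p-1)^{p-1}}{p^p}\,\frac{\phi(x)^p}{\Phi(-|x|)^{p-1}} .$$

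The function $c_1$ is bounded and $c_1(-z_1)=C_1$. Since $c_1\ge c\phi$, the modulus of the integrand is also at most $c_1(x)\ell|a|$. Restoring $\beta$, we obtain

$$|P(T_n^*(0)\le x)-\Phi(x)|\le c_1(x)\Omega+C(\Lambda^2+|\beta|).\tag{2.12}$$

*The interval.* Given no outlier, one outlier $a$, or two outliers $a,b$, the conditional coverage minus $1-\alpha$ is respectively

$$-\tfrac12A_0\chi^2+O(\Lambda^3),\qquad A_0\bar a\chi+O(\Lambda^2),\qquad[1-\alpha+\Gamma(a,b)]-(1-\alpha)+O(\Lambda).$$

More outliers occur with probability $O(\Lambda^3)$. Moreover

$$-\tfrac12A_0\chi^2+A_0\chi\int\bar a\,d\Pi=-\tfrac12\iint\Gamma\,d\Pi\,d\Pi .$$

So the coverage error equals

$$\tfrac12e^{-\Pi(\mathbb R)}\iint\big\{[1-\alpha+\Gamma]-(1-\alpha+\Gamma)\big\}\,d\Pi\,d\Pi+O(\Lambda^3).$$

The integrand has modulus at most $(|\Gamma|-\alpha)_+$. We claim that

$$(|\Gamma(a,b)|-\alpha)_+\le2C_2\,\omega(a)\omega(b).\tag{2.13}$$

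Lemma 3 says that $A_0a_0^2\le\alpha$. So the left side vanishes unless $|a|>a_0$ and $|b|>a_0$. In that case

$$-\alpha\le-A_0a_0^2\le\operatorname{sgn}(ab)\,\Gamma=A_0|ab|-\phi(z_1)(|a|+|b|)\le A_0|ab|-2\phi(z_1)\sqrt{|ab|}.$$

The definition of $C_2$, used at the point $\sqrt{|ab|}$, gives $(|\Gamma|-\alpha)_+\le2C_2|ab|^p$. This is (2.13) when $\omega(a)\omega(b)=|ab|^p$. Otherwise $\omega(a)\omega(b)\ge c\ell|ab|$, while the left side of (2.13) is at most $A_0|ab|$. This proves the claim. Restoring $\beta$, we obtain

$$|P(0\in I_n^*)-(1-\alpha)|\le C_2\Omega^2+C(\Lambda^3+|\beta|\Lambda+\beta^2).\tag{2.14}$$

Insert the bounds of Lemma 5 and (2.9) in (2.12) and (2.14). These bounds are uniform in the pilot and screening blocks on which we conditioned, and the excluded events have negligible probability. Both assertions follow. ∎

**Preparation for the lower bounds.** Let $I_n$ be an efficient $k$-sided procedure. Let $\psi_n$ be the conditional probability, given the sample, that $0\in I_n$. Averaging over permutations, we may assume that $\psi_n$ is symmetric.

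Let $F_0$ be a law with $h$ a.s. bounded, $\theta=0$ and $\sigma>0$. Put $F_\mu=(1+\mu g/(\sigma\sqrt n))F_0$. For complex $\mu$, the density of $F_\mu^n$ has squared $L^2(F_0^n)$ norm $(1+|\mu|^2/n)^n$. So its total variation norm satisfies

$$\|F_\mu^n\|\le e^{|\mu|^2/2}.\tag{2.15}$$

Let $W_n=\sum_{i\le n}g(X_i)/(\sigma\sqrt n)$. Efficiency and $T_n-W_n\to0$ show that $\psi_n-1(W_n\in J_k)\to0$ in $L^2(F_0^n)$. The Cauchy–Schwarz inequality and the central limit theorem then give, for real $\mu$,

$$\int\psi_n\,dF_\mu^n\to\gamma_0(\mu):=\int_{J_k}\phi(y-\mu)\,dy.\tag{2.16}$$

By (2.15) and Vitali's theorem, all derivatives in $\mu$ converge too. The first non-constant Taylor term of $\gamma_0$ is $\phi(z_1)\mu$ if $k=1$, and $-z_2\phi(z_2)\mu^2$ if $k=2$.

**Proof of Theorem 3(b).** Normalize $h$ so that $\theta=0$ and $\sigma=1$ under the law $F_0$ of (U). Let $a$ attain the maximum in $C_k$. Choose $y$ from (U) with $g(y)=a\sqrt n$, and put

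$$F_{\tau,\mu}=(1-\tau/n)F_\mu+(\tau/n)\delta_y .$$

Expand $\int h\,dF_{\tau,\mu}^m$ about $F_0$. By (U), the terms of second and higher order in $F_{\tau,\mu}-F_0$ are $O(1/n)$. Thus, uniformly on bounded complex sets,

$$\frac{\sqrt n}m\int h\,dF_{\tau,\mu}^m=\mu+a\tau+O(n^{-1/2}).$$

By Rouché's theorem, for $|\tau|<1$ the left side has exactly one zero $\mu_n(\tau)$ within distance $1$ of $-a\tau$. This zero is analytic in $\tau$, is real for real $\tau$, and tends uniformly to $-a\tau$. Put

$$u_n(\tau)=\int\psi_n\,dF_{\tau,\mu_n(\tau)}^n-(1-\alpha).$$

Separating samples according to the number of copies of $y$ gives

$$\int\psi_n\,dF_{\tau,\mu}^n=\sum_j\binom nj\Big(\frac\tau n\Big)^j\Big(1-\frac\tau n\Big)^{n-j}\gamma_{nj}(\mu),$$

where $|\gamma_{nj}(\mu)|\le e^{|\mu|^2/2}$ and $0\le\gamma_{nj}(0)\le1$. So the $u_n$ are uniformly bounded on the unit disc. By Montel's theorem, every subsequence has a further one along which each $\gamma_{nj}$ tends to an entire function $\gamma_j$, and

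$$u_n(\tau)\to u(\tau)=e^{-\tau}\sum_j\frac{\tau^j}{j!}\{\gamma_j(-a\tau)-(1-\alpha)\}.$$

Now take $\tau=tn^{-\rho_1}$ with $t\ge0$ fixed, and let $F=F_{\tau,\mu_n(\tau)}$. Then $\theta(F)=0$ and $F\{y\}=tn^{-p/2}$. On the support of $F_0$, the functions $g$ and $r$ change by $O(n^{-1/2})$. The new value of $g(y)$ is $a\sqrt n+O(1)$, and $r=O(\sqrt n)$ at arguments that include $y$. Therefore

$$\sigma\to1,\qquad E_F|g|^p\to E_{F_0}|g|^p+ta^p,\qquad E_F|r|^q\to E_{F_0}|r|^q .$$

The last limit uses $q<p$, or $r=0$ in the additive case. Hence, for large $n$,

$$|u_n(tn^{-\rho_1})|\le e_n(K)\qquad\text{if }0\le ta^p<K-K_0.\tag{2.17}$$

Suppose that $n^{k\rho_1}e_n(K)$ is bounded along a subsequence for some $K>K_0$. Otherwise there is nothing to prove. By Taylor's theorem,

$$n^{k\rho_1}u_n(tn^{-\rho_1})=P_n(t)+o(1),$$

where $P_n$ is a polynomial of degree at most $k$ whose coefficient of $t^k$ is $u_n^{(k)}(0)/k!$. By (2.17) at $k+1$ points, the coefficients of $P_n$ are bounded. Pass to a further subsequence with $P_n\to P$ and $u_n\to u$. We show that the coefficient of $t^k$ in $P$ is at most $-C_ka^{kp}$.

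For $k=1$,

$$u'(0)=-a\phi(z_1)+\gamma_1(0)-(1-\alpha)\le-a\phi(z_1)+\alpha=-C_1a^p .$$

For $k=2$, the coefficient $n^{\rho_1}u_n'(0)$ is bounded, so $u'(0)=\gamma_1(0)-(1-\alpha)=0$. Put $\psi=\psi_n(y,X_2,\dots,X_n)$ and $W'=n^{-1/2}\sum_{i\ge2}g(X_i)$. Under $F_0$,

$$-\gamma_{n1}'(0)=E(1-\psi)W'\le E(W'-z_1)_++z_1E(1-\psi)\to\phi(z_1).$$

Consequently

$$\begin{aligned}\tfrac12u''(0)&=-a^2z_2\phi(z_2)-a\gamma_1'(0)+\tfrac12\{\gamma_2(0)-(1-\alpha)\}\\&\le-a^2z_2\phi(z_2)+a\phi(z_1)+\alpha/2=-C_2a^{2p}.\end{aligned}$$

Along our subsequence, (2.17) gives, for every $K>K_0$,

$$\liminf n^{k\rho_1}e_n(K)\ge\sup\{|P(t)|:0\le ta^p<K-K_0\}.$$

The right side is positive, and it is at least $(C_k+o(1))K^k$ as $K\to\infty$. The argument applies to every subsequence of the assumed kind, so both assertions follow. ∎

**Proof of Theorem 2.** For real $t$, let $b(t)=j$ if $t\equiv\pm1/j\pmod1$ for an integer $j\ge3$, and let $b(t)=0$ otherwise. On $\mathbb R^4$ take

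$$h(x,x')=\tfrac12(x_1+x_1'+x_2x_3'+x_3x_2')+b(x_4-x_4').$$

For $m>2$, average this kernel over all pairs of arguments. This leaves $\theta$ and $g/\sigma$ unchanged, and multiplies $\|r\|_q/\sigma$ by at most $m/2$. So it suffices to compute with $m=2$.

*The exponent $\rho_1$.* On the first coordinate axis, $h$ is the kernel of the mean. Apply Theorem 3(b) there, with $F_0$ the law of a symmetric sign and $K_0=1$.

In the two remaining families the coordinates are independent, and $x_1=\pm1$ has mean $\mu/\sqrt n$. A tilde denotes centring. We first fix a large constant $A$, and then a small constant $\varepsilon$.

*The exponent $\rho_3$.* We may assume $q<p/2$, since otherwise $\rho_3\ge\rho_1$. Let $x_2=\pm1$ have mean $\nu/\sqrt n$. Let $x_3=An$ with probability $\tau/n$ and $x_3=0$ otherwise. Let $x_4=0$. Then

$$\sqrt n\,\theta=\mu+A\tau\nu,\qquad2g=\tilde x_1+A\tau\tilde x_2+\nu n^{-1/2}\tilde x_3,\qquad2r=\tilde x_2\tilde x_3'+\tilde x_3\tilde x_2'.$$

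The expectation $f_n(\tau,\nu,\mu)$ of $\psi_n$ is a polynomial. As in (2.15), its modulus at complex arguments is at most $\exp(2|\tau|+|\nu|^2/2+|\mu|^2/2)$. So its Taylor coefficients have bounds that do not depend on $n$ or $A$.

Put $u_n(\tau,\nu)=f_n(\tau,\nu,-A\tau\nu)-(1-\alpha)$. By (2.16), the coefficient of $(\tau\nu)^k$ in $u_n$ is

$$(-A)^k\gamma_0^{(k)}(0)/k!+O(A^{k-1})+o(1).$$

Choose $A$ so that this has modulus at least $2$ for large $n$. By Cauchy's estimates, $|\partial_\tau^k\partial_\nu^ku_n|\ge1$ on a neighbourhood of the origin that does not depend on $n$.

Consider the rectangle $0\le\tau\le\tau_n=\varepsilon n^{1-q}$, $0\le\nu\le\nu_n=n^{q/p-1/2}$, which shrinks to the origin. On it,

$$\|\tilde x_3\|_q\le2A\varepsilon^{1/q},\qquad\nu n^{-1/2}\|\tilde x_3\|_p\le2A\varepsilon^{1/p}.$$

Since $K>1$, for small $\varepsilon$ and large $n$ all the laws with $\mu=-A\tau\nu$ lie in $\mathcal P(K)$. They have $\theta=0$, so $|u_n|\le e_n(K)$ on the rectangle. Take the $k$-th difference in each variable, with steps $\tau_n/k$ and $\nu_n/k$. This gives

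$$4^ke_n(K)\ge(\tau_n\nu_n/k^2)^k=(\varepsilon/k^2)^k\,n^{-k\rho_3}.$$

*The exponent $\rho_2$.* Let $x_2=x_3=0$. Put $j=\lceil2An^{3/2}\rceil$ and $A_n=j/(2n^{3/2})\to A$. For an integer $d$, draw $t_1,\dots,t_d$ independently and uniformly from $[0,1)$. Given these, let $x_4$ be uniform on the $2d$ points $t_i$ and $t_i+1/j\pmod1$.

Almost surely each of these points has exactly one partner at which $b\ne0$. So, with $\tau=n^2/d$,

$$\sqrt n\,\theta=\mu+A_n\tau,\qquad2g=\tilde x_1,\qquad E|r|^q\le(2j)^q/d .$$

Let $f_n(\tau,\mu)$ be the expectation of $\psi_n$, averaged over the $t_i$. Group the observations according to the index $i$ that they use. Given this partition, the averaged law of the sample does not depend on $d$. A particular partition into $l$ classes has probability

$$(\tau/n^2)^{n-l}\prod_{i=0}^{l-1}(1-i\tau/n^2).$$

Thus $f_n$ extends to a polynomial. Build the partition one observation at a time. This shows that, for complex $\tau$, the moduli of these weights sum to at most $\prod_{i<n}(1+2i|\tau|/n^2)\le e^{|\tau|}$. Hence $|f_n|\le\exp(|\tau|+|\mu|^2/2)$.

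At $\tau=0$ the fourth coordinates are independent and uniform. Then $b=0$ a.s., and (2.16) applies. Put $u_n(\tau)=f_n(\tau,-A_n\tau)-(1-\alpha)$. As before, for a suitable $A$ and large $n$, $|u_n^{(k)}|\ge1$ on a fixed neighbourhood of $0$.

Put $d_n=\lceil n^{3q/2}/\varepsilon\rceil$ and $\tau_n=n^2/d_n\sim\varepsilon n^{-\rho_2}$. Take $d=d_n$, or $d=2d_n$, or $\tau=0$, with $\mu=-A_n\tau$ in each case. For small $\varepsilon$ and large $n$, the resulting laws lie in $\mathcal P(K)$ and have $\theta=0$. So $|u_n|\le e_n(K)$ at $\tau=0$, $\tau_n/2$ and $\tau_n$. A $k$-th difference gives

$$2^ke_n(K)\ge(\tau_n/k)^k\ge cn^{-k\rho_2}.$$

The three bounds together prove Theorem 2. ∎
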